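\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb R}
\newcommand{\nat}{\mathbb N}
\newcommand{\K}{\mathbb K}
\newcommand{\dd}{{\rm d}}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3.2mu\sqcup}}
\newcommand{\NL}{\mathcal N}
\newcommand{\PO}{\mathcal P}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title[Interconnections of Parameter Dependent Chen--Fliess Series]
{Nonlinear Series and Feedback Interconnections of
Parameter Dependent Chen--Fliess Series}
\author{Claude}
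\date{Autonomous unpublished manuscript}

\begin{abstract}
Gray and Pham showed that Chen--Fliess series with differential operator
coefficients are closed under series interconnection when the downstream
system is linear. Here the nonlinear case and feedback are treated. For
single-input, single-output systems, a necessary and sufficient condition
is given for a series connection to remain in their class, provided that the
upstream gain coefficients have sublinearly growing orders. This proviso
covers all linear time-invariant systems and is sharp. A necessary and
sufficient condition with no such proviso is given for loops with a linear
feedback element. It is also shown that every finite network with
polynomial, input-affine junctions has a generating series over an alphabet
of input derivatives. For inputs analytic in the parameters, this series
converges locally if the nodes obey an analytic growth bound and the nodes on
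loops obey a sharp order bound of Kovalevskaya type. The transport equation
and Burgers' equation serve as examples.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Chen--Fliess series encodes a nonlinear input-output map by a
noncommutative formal power series \cite{Fliess}. Much of its usefulness
comes from the fact that parallel, series and feedback connections, and more
general networks, again have such an encoding
\cite{Ferfera,Fliess,GE21,GL}. Local convergence is preserved by the basic
connections \cite{TG} and by additive networks \cite{GDE}.

To describe distributed systems, Gray and Pham \cite{GP}, following work on
the linear case \cite{Pham}, allowed the inputs to depend on a parameter
$\theta$ and the coefficients to be differential operators in $\theta$.
Their generating series will be called {\em operator series}. They proved
that a series connection $F_c\circ F_d$ has an operator series whenever $F_c$
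is linear \cite[Theorem~3.2]{GP}. They left open nonlinear series
connections, feedback, and the convergence of interconnected systems.
(The later conference paper \cite{PG}, which was not available to the
author, concerns convergence and continuity of these series.)

In this paper, all three questions are addressed. The algebraic results are
easiest to state for single-input, single-output (SISO) systems with real
analytic coefficients on a connected domain. For smooth coefficients they
hold in a localized form. Suppose that $d$ has {\em sublinear gain}, a mild
condition satisfied by every series of bounded order and every linear
time-invariant system. Then $F_c\circ F_d$ has an operator series if and only
if $c$ is linear or $d$ contains no derivatives
(Theorem~\ref{th:series}). The hypothesis on $d$ is sharp, since a moving
frame in the parameter space produces exceptions at arbitrarily small linear
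growth rates. For a loop with a linear feedback element there are no
exceptions. The closed loop has an operator series if and only if the plant is
linear or the loop operator contains no derivatives
(Theorem~\ref{th:feedback}).

A larger class is therefore needed. It is obtained by assigning one letter to
each $\theta$-derivative of each input. These {\em jet series} are closed
under all finite networks with polynomial, input-affine junctions, and each
of them is a formal limit of such networks of linear operator series
(Theorem~\ref{th:network}). A network of locally convergent nodes is shown to
be locally convergent and uniquely solvable for inputs analytic in $\theta$,
provided that the nodes on loops are operator series satisfying an order
bound (Theorem~\ref{th:convergence}). Exceeding that bound by one can destroy
convergence.

Several tools are borrowed. The composition product is due to Ferfera
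\cite{Ferfera}, an input-affine version appears in \cite{GE17}, and the fixed
point treatment of feedback follows \cite{GL}. Enlarging the alphabet, by
copies of the input letter, was suggested in \cite[Example~3.4]{GP}. Shuffle
algebras on differential indeterminates occur in \cite{GK}, where the
derivation undoes the integral rather than commuting with it. The convergence
proof combines the maximal series method of \cite{GDE,TG} with Cauchy's
method of majorants. The main new ingredients are a test for operator series
in terms of second derivatives, the rigidity argument of
Lemma~\ref{le:rigid}, and the reduction in Lemma~\ref{le:node} of a node of
unbounded order to two first-order equations.

Section~\ref{sec:series} defines the two classes of series and shows how to
tell them apart. Formal interconnections are treated in
Section~\ref{sec:inter} and their convergence in Section~\ref{sec:conv}. The
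last section lists what remains open.

\section{Operator Series and Jet Series}\label{sec:series}

Jet series are defined first. The operator series are then characterized
among them.

\subsection{General Case}

Let $\Theta\subseteq\re^{\dd}$ be open, $R=C^\infty(\Theta)$,
$D_k=\partial/\partial\theta_k$, and $I=\int_0^t$. The {\em jet alphabet} for
$m$ inputs consists of $x_0$ and the {\em input letters} $x_{i,\alpha}$, where
$1\le i\le m$ and $\alpha\in\nat_0^{\dd}$. Write $x_i=x_{i,0}$ and
$X=\{x_0,x_1,\ldots,x_m\}$. For a word $\eta$, let $|\eta|$ be its length,
$\|\eta\|$ the sum of $|\alpha|$ over its input letters, and $\eta!$ the
product of $\alpha!$ over them. Set $E_\emptyset=1$ and
\[
E_{x_0\eta}[u]=IE_\eta[u],\qquad
E_{x_{i,\alpha}\eta}[u]=I\bigl((D^\alpha u_i)E_\eta[u]\bigr).
\]

\begin{definition}
A \textbf{jet series} is a formal sum $c=\sum_\eta\langle c,\eta\rangle\eta$
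over the jet alphabet, with coefficients in $R$, having finitely many nonzero
terms of each length. Its input-output map is
$F_c[u]=\sum_\eta\langle c,\eta\rangle E_\eta[u]$.
\end{definition}

Until Section~\ref{sec:conv}, inputs are formal, that is, $u\in R[[t]]^m$.
Since $t^{|\eta|}$ divides $E_\eta[u]$, the output is a well defined element
of $R[[t]]$. Inputs that agree modulo $t^n$ give outputs that agree modulo
$t^{n+1}$. The shuffle product $\sh$ of words is extended $R$-bilinearly. Let
$D_k$ act on a term $a\eta$ by the Leibniz rule, differentiating $a$ or
raising the $k$-th index of one input letter. Integration by parts and
differentiation under the integral give
\begin{equation}\label{eq:morphism}
F_{c\sh d}=F_cF_d,\qquad F_{D_kc}=D_kF_c.
\end{equation}

\begin{definition}[\cite{GP}]
An \textbf{operator series} is a formal sum $c=\sum_{\eta\in X^*}(c,\eta)\eta$
in which each $(c,\eta)=\sum_\alpha a_{\eta,\alpha}D^\alpha$ is a
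differential operator of finite order over $R$. Its input-output map is
$F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$.
\end{definition}

As $E_{x_0^n}$ does not depend on $\theta$, each $(c,x_0^n)$ is taken to have
order zero. By \eqref{eq:morphism}, $c$ can be identified with the jet series
$\sum a_{\eta,\alpha}D^\alpha\eta$. Two open sets are attached to an operator
series:
\begin{align*}
\NL(c)&=\{\theta: a_{\eta,\alpha}(\theta)\ne0\text{ for some $\alpha$ and
some $\eta$ with at least two input letters}\},\\
\PO(c)&=\{\theta: a_{\eta,\alpha}(\theta)\ne0\text{ for some $\eta$ and some
$\alpha\neq0$}\}.
\end{align*}
The series is {\em linear} if $\NL(c)=\emptyset$, and it has {\em order zero}
if $\PO(c)=\emptyset$.

Two other coefficient rings will be used. One is $\re[[z_1,\ldots,z_\dd]]$.
The other is the fraction field $\K$ of $\re[[\theta-\theta^0]]$ for a point
$\theta^0\in\Theta$. All the algebraic operations on series, and their
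interpretations in terms of input-output maps, make sense over these rings.
They are respected by the Taylor map $R\to\K$. Applying this map is called
{\em expanding at} $\theta^0$.

\begin{lemma}\label{le:unique}
If some coefficient of a jet series $c$ is nonzero at $\theta^0$, then
$F_c[u](\theta^0,\cdot)\ne0$ for some input $u$ that is polynomial in
$(\theta,t)$. In particular, $F_c$ determines $c$.
\end{lemma}

\begin{proof}
Suppose $F_c[u](\theta^0,\cdot)=0$ for all polynomial $u$, and let $c_n$ be
the part of $c$ of length $n$. For the input $u(\theta,\lambda t)$, the
coefficient of $t^j$ in the output is
$\sum_{n\le j}\lambda^{j-n}[t^j]F_{c_n}[u]$. Hence every $F_{c_n}[u]$
vanishes at $\theta^0$. The finitely many functions
$D^\alpha u_i(\theta^0,\cdot)$ occurring in $F_{c_n}[u]$ can be prescribed as
arbitrary polynomials, and polynomials are dense in $L_1[0,1]$. Thus the real
polynomial $c_n(\theta^0)$ generates the zero Chen--Fliess operator.
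Classical iterated integrals are linearly independent as functions of the
input and time \cite{Fliess}, so $c_n(\theta^0)=0$ for all $n$.
\end{proof}

\subsection{A Test for Operator Series}

Let $F_c^{(n)}[u](v_1,\ldots,v_n)$ be the coefficient of
$\epsilon_1\cdots\epsilon_n$ in $F_c[u+\sum\epsilon_iv_i]$. Each
$t$-coefficient of $F_c[u]$ is a polynomial in finitely many derivatives of
finitely many $t$-coefficients of $u$. So Taylor's formula and the chain rule
hold coefficientwise. An $\re$-bilinear map $H$ is called {\em balanced} if
\[
H(\theta_kv,w)=H(v,\theta_kw)\quad\text{for all }v,w,k.
\]
For a linear map $L$, write $L_k=[L,\theta_k]=L\theta_k-\theta_kL$.

\begin{lemma}\label{le:test}
A jet series $c$ is an operator series if and only if $F_c''[u]$ is balanced
for all $u$. Moreover, after an operator series $c$ is expanded at $\theta^0$:
\begin{enumerate}
\item[(a)] $F_c''[u]$ is balanced for all $u\in\K[[t]]^m$;
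\item[(b)] if $\theta^0\in\NL(c)$, then $F_c''[u]\ne0$ for some $u$;
\item[(c)] if $\theta^0\in\PO(c)$, then $[F_c'[u],\theta_k]\ne0$ for some $u$
and $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta\in X^*$ have $n$ input letters, and let
$\eta(\alpha_1,\ldots,\alpha_n)$ be the word obtained by giving them the
indices $\alpha_1,\ldots,\alpha_n$. Define the polynomial
\[
c_\eta(\xi^1,\ldots,\xi^n)=\sum\langle c,\eta(\alpha_1,\ldots,\alpha_n)\rangle
(\xi^1)^{\alpha_1}\cdots(\xi^n)^{\alpha_n}
\]
in $n$ vector variables. By the Leibniz rule, $c$ is an operator series
exactly when each $c_\eta$ is a polynomial in $\xi^1+\cdots+\xi^n$, that is,
when
\begin{equation}\label{eq:sum}
\frac{\partial c_\eta}{\partial\xi^i_k}-\frac{\partial c_\eta}{\partial\xi^j_k}=0
\quad\text{for all }\eta,i,j,k.
\end{equation}
Now $F_c''[u](v,w)$ is given by a jet series in the inputs $(u,v,w)$. Assign
the $i$-th input letter of $\eta$ to $v$, the $j$-th to $w$, and the others to
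$u$. The polynomial of the resulting word is $c_\eta$. Replacing $v$ by
$\theta_kv$ changes it to $\theta_kc_\eta+\partial c_\eta/\partial\xi^i_k$.
So the polynomials of $F_c''[u](\theta_kv,w)-F_c''[u](v,\theta_kw)$ are the
left sides of \eqref{eq:sum}. This proves (a) and, with
Lemma~\ref{le:unique}, the equivalence. Likewise, the polynomials of
$[F_c'[u],\theta_k]v$ are the $\partial c_\eta/\partial\xi^i_k$. In cases (b)
and (c), Lemma~\ref{le:unique} therefore supplies polynomial inputs for which
the expression in question is nonzero at $\theta^0$, and hence over $\K$.
\end{proof}

\section{System Interconnections}\label{sec:inter}

It is first shown that every network has a jet series. It is then determined
when the jet series of a series or feedback connection is an operator series.

\subsection{Networks}

A {\em network} consists of jet series $c_1,\ldots,c_\ell$ with $q$ inputs
each, called nodes, and the equations
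\begin{equation}\label{eq:network}
y_l=F_{c_l}[v_{l1},\ldots,v_{lq}],\qquad
v_{li}=\sum_{j=0}^m u_jP_{lij}(y_1,\ldots,y_\ell),
\end{equation}
where $u_0=1$ and the $P_{lij}$ are real polynomials. Any real polynomial in
$y$ may serve as an output. There is an edge from node $l'$ to node $l$ if
$y_{l'}$ occurs in some $P_{lij}$, and a {\em loop} is a directed cycle.
Parallel, series and feedback connections are special cases. All nodes share
the parameter $\theta$.

Given a jet series $c$ with $q$ inputs and an array $d=(d_{ij})$,
$1\le i\le q$, $0\le j\le m$, of jet series with $m$ inputs, define
\[
\psi_d(x_0)e=x_0e,\qquad
\psi_d(x_{i,\alpha})e=\sum_{j=0}^m\sum_{\beta\le\alpha}\binom\alpha\beta
x_{j,\beta}\bigl((D^{\alpha-\beta}d_{ij})\sh e\bigr).
\]
Here $x_{0,0}=x_0$, and $x_{0,\beta}=0$ for $\beta\ne0$. Extend $\psi_d$ to
words by operator composition, and put
$c\triangleleft d=\sum_\eta\langle c,\eta\rangle\psi_d(\eta)(\mathbf 1)$,
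where $\mathbf 1=1\emptyset$. All words of $\psi_d(\eta)(\mathbf 1)$ have
length at least $|\eta|$, so $c\triangleleft d$ is a jet series. If
$v_i=\sum_ju_jF_{d_{ij}}[u]$, then \eqref{eq:morphism} gives
$F_{\psi_d(x_{i,\alpha})e}[u]=I((D^\alpha v_i)F_e[u])$. By induction on word
length,
\begin{equation}\label{eq:subst}
F_{c\triangleleft d}[u]=F_c[v].
\end{equation}
When $d_{i0}=d_i$ and the other entries vanish, this product is written
$c\circ d$, so that $F_{c\circ d}=F_c\circ F_d$. By Lemma~\ref{le:unique}, it
extends the composition product of \cite{GP}.

\begin{theorem}\label{th:network}
Every network has unique jet series $e_1,\ldots,e_\ell$ such that
$y_l=F_{e_l}[u]$ solves \eqref{eq:network} for all formal inputs, and there
is no other formal solution. Conversely, every jet series with finitely many
terms generates an output of a network without loops whose nodes are linear
operator series.
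\end{theorem}

\begin{proof}
Evaluate the array $P_l=(P_{lij})$ on series using the shuffle product. By
\eqref{eq:subst} and Lemma~\ref{le:unique}, the required series are the fixed
points of the iteration
\begin{equation}\label{eq:picard}
e^{n+1}_l=c_l\triangleleft P_l(e^n).
\end{equation}
The terms of length at most $j$ on the right depend only on the terms of
$e^n$ of length less than $j$. So there is exactly one fixed point $e$, and
from any starting value $e^n$ agrees with $e$ on words of length less than
$n$. Similarly, two formal solutions that agree modulo $t^n$ agree modulo
$t^{n+1}$.

For the converse, it suffices to produce each $E_\eta$, since a coefficient
$a(\theta)$ is the output of the node $a\emptyset$. Use induction on $|\eta|$,
together with $E_{x_0\nu}=IE_\nu$ and
\[
E_{x_{i,\alpha}\nu}[u]=\sum_{\beta\le\alpha}(-1)^{|\beta|}\binom\alpha\beta
D^{\alpha-\beta}I\bigl(u_iF_{D^\beta\nu}[u]\bigr).
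\]
Each summand comes from the node $D^{\alpha-\beta}x_1$ driven by
$u_iF_{D^\beta\nu}[u]$, and $D^\beta\nu$ is a real combination of words of
length $|\nu|$.
\end{proof}

\subsection{Series Connections}

For the rest of this section all systems are SISO. Let $c$ and $h$ be
operator series, and let $\Phi$ be either $F_h$ or $\id+F_h$. For an input $u$
put
\[
L=\Phi'[u],\qquad H=F_c''[\Phi[u]].
\]

\begin{lemma}\label{le:criterion}
Over $R$ or $\K$, the map $(F_c\circ\Phi)''[u]$ is balanced if and only if
\begin{equation}\label{eq:criterion}
H(L_kv,Lw)=H(Lv,L_kw)\quad\text{for all }v,w,k.
\end{equation}
If $\NL(c)\cap\PO(h)=\emptyset$, then $F_c\circ\Phi$ has an operator series.
\end{lemma}

\begin{proof}
The chain rule gives
\[
(F_c\circ\Phi)''[u](v,w)=F_c'[\Phi[u]]F_h''[u](v,w)+H(Lv,Lw).
\]
The first term is balanced, and so is $H$. Substituting
$L\theta_k=\theta_kL+L_k$ in the second term yields \eqref{eq:criterion}. At
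points outside $\NL(c)$, all values of $H$ vanish. If
$\NL(c)\cap\PO(h)=\emptyset$, then $L_k=0$ on the open set $\NL(c)$. Both
sides of \eqref{eq:criterion} then vanish everywhere, and
Lemma~\ref{le:test} applies.
\end{proof}

To analyze \eqref{eq:criterion}, expand at a point and test on inputs $t^pf$
with $p$ large. Let $\mathcal Q$ be the $\K$-algebra generated by the
fractions $1/(j+\sum_{i\in J}p_i)$, where $j\ge1$ is an integer and
$J\subseteq\{1,\ldots,n\}$. An $\re$-multilinear, $t$-adically continuous map
$T:\K[[t]]^n\to\K[[t]]$ is called {\em rational} if
\[
T(t^{p_1}f_1,\ldots,t^{p_n}f_n)=t^{p_1+\cdots+p_n}\sum_{j\ge0}t^j
T_j(p)(f_1,\ldots,f_n)
\]
for all $p\in\nat_0^n$ and $f_i\in\K$, where each $T_j(p)$ is a
multidifferential operator with coefficients in $\mathcal Q$. Writing $\xi^i$
for $D$ acting on $f_i$, with coefficients on the left, identifies
$\sum t^jT_j$ with an element of $\mathcal Q[\xi^1,\ldots,\xi^n][[t]]$, the
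{\em symbol} of $T$. The symbol determines $T$ by continuity. Conversely, $T$
determines its symbol, as one sees by taking monomials in $\theta$ for the
$f_i$ and varying $p$.

Every $F_c^{(n)}[y]$ is rational. Indeed, each integration contributes one of
the generating fractions, and a word $\eta$ contributes to $T_j$ only if
$|\eta|\le j$. For a rational linear map $L$, the symbol of $L_k$ is the
$\xi_k$-derivative of that of $L$.

Two kinds of leading term are needed. The degree of a rational function of
$p$ is that of its numerator minus that of its denominator. For $T\ne0$, let
$\deg T\le0$ be the largest degree of a coefficient of its symbol. Let $\tp T$
be the part of the symbol homogeneous of that degree, namely, the coefficient
of $\lambda^{\deg T}$ when $p$ is replaced by $\lambda p$ and the result is
expanded at $\lambda=\infty$. It lies in $\K(p)[\xi^1,\ldots,\xi^n][[t]]$. Any
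nonzero element $S$ of this ring is regarded as a multidifferential operator
in $\theta$, with $p$ and $t$ as scalars. Let $\ini S$ be obtained from $S$ by
keeping its lowest power of $t$, and then the terms of highest total degree in
$\xi$.

\begin{lemma}\label{le:leading}
Let $T$ be a nonzero rational $n$-linear map, and let $A^1,\ldots,A^n$ be
nonzero rational linear maps. Then $T(A^1\cdot,\ldots,A^n\cdot)$ is rational
and nonzero, and
\begin{equation}\label{eq:top}
\tp\bigl(T(A^1\cdot,\ldots,A^n\cdot)\bigr)
=(\tp T)\bigl((\tp A^1)(p_1)\,\cdot,\ldots,(\tp A^n)(p_n)\,\cdot\bigr).
\end{equation}
For nonzero operators $S,B^1,\ldots,B^n$ with $p$ and $t$ as scalars,
\begin{equation}\label{eq:in}
\ini\bigl(S(B^1\cdot,\ldots,B^n\cdot)\bigr)=(\ini S)\prod_i(\ini B^i)(\xi^i).
\end{equation}
\end{lemma}

\begin{proof}
By the Leibniz rule, composing differential operators multiplies their
symbols up to terms of lower degree in $\xi$. Since $\K(p)[\xi,t]$ is an
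integral domain, \eqref{eq:in} follows. Next, $T(A^1\cdot,\ldots,A^n\cdot)$
has the symbol
\[
\sum_{j,j_1,\ldots,j_n}t^{j+j_1+\cdots+j_n}\,T_j(p_1+j_1,\ldots,p_n+j_n)
\bigl(A^1_{j_1}(p_1)\,\cdot,\ldots,A^n_{j_n}(p_n)\,\cdot\bigr).
\]
Shifting $p$ changes a rational function only by terms of lower degree, and
$D_k$ does not raise the degree. So the degree is at most
$\deg T+\sum\deg A^i$, and the part of that degree is the right side of
\eqref{eq:top}. It is nonzero by \eqref{eq:in}.
\end{proof}

The next lemma is the key step. It says that \eqref{eq:criterion} forces $L$
to act, to leading order, as a weighted translation
$f(\theta)\mapsto\gamma f(\theta+a)$.

\begin{lemma}\label{le:rigid}
Let $H$ and $L$ be nonzero rational maps satisfying \eqref{eq:criterion},
with $H$ balanced. Then
\[
\tp L=p^{\deg L}\,\gamma\exp(a_1\xi_1+\cdots+a_\dd\xi_\dd),
\]
where $0\ne\gamma\in\K[[t]]$ and $a_k\in t\K[[t]]$. Furthermore, $a_k\ne0$
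whenever $L_k\ne0$.
\end{lemma}

\begin{proof}
Write $\tp L=p^{\deg L}t^\tau U$, where $U\in\K[\xi][[t]]$ and
$U|_{t=0}\ne0$. Put $S=\tp H$. Being balanced means that the symbol is
annihilated by each $\partial/\partial\xi^1_k-\partial/\partial\xi^2_k$, so
$S$ is balanced.

Suppose $L_k\ne0$. Apply \eqref{eq:top} and \eqref{eq:in} to
\eqref{eq:criterion}, and cancel $\ini S$. The two sides then depend on $p$
only through the factors $p_1^{\deg L_k}p_2^{\deg L}$ and
$p_1^{\deg L}p_2^{\deg L_k}$. Thus $\deg L_k=\deg L$. It follows that
$\tp L_k=p^{\deg L}t^\tau U_k$, and in particular $U_k\ne0$. If instead
$L_k=0$, then $U_k=0$. In both cases
\begin{equation}\label{eq:U}
S(U_k\cdot,U\cdot)=S(U\cdot,U_k\cdot).
\end{equation}

If $\ini U$ had positive degree in $\xi$, then for some $k$ its
$\xi_k$-derivative would be nonzero and equal to $\ini U_k$. By
\eqref{eq:in} and \eqref{eq:U},
\[
(\ini U_k)(\xi^1)(\ini U)(\xi^2)=(\ini U)(\xi^1)(\ini U_k)(\xi^2),
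\]
although the two sides have different degrees in $\xi^1$. Hence $U|_{t=0}$ is
a nonzero element of $\K$, and $U$ is invertible in the operator ring
$\K[D][[t]]$.

Fix $k$ and set $A=U_kU^{-1}$, which vanishes at $t=0$. Equation \eqref{eq:U}
becomes $S(Af,g)=S(f,Ag)$. Multiplication by $\theta_j$ has the same symmetry,
so the commutator $B=[A,\theta_j]$ satisfies $S(Bf,g)=-S(f,Bg)$. If $B\ne0$,
then \eqref{eq:in} gives $(\ini B)(\xi^1)=-(\ini B)(\xi^2)$, and setting
$\xi^1=\xi^2$ is a contradiction. Therefore $A$ commutes with every
$\theta_j$, so it is multiplication by some $a_k\in t\K[[t]]$. On symbols,
this reads $\partial U/\partial\xi_k=a_kU$. Consequently
$U=U|_{\xi=0}\exp(\sum a_k\xi_k)$, and $a_k\ne0$ whenever $U_k\ne0$.
\end{proof}

It remains to find an input at which the lemma applies. Call a map
$\K[[t]]\to\K$ {\em polynomial} if it is polynomial on every finite
dimensional real subspace. A property of $u$ is {\em generic} if it holds off
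the zero set of some nonzero polynomial map. A finite product of nonzero
polynomial maps is nonzero, as one sees by restricting to the span of points
at which the factors are nonzero. So finitely many generic properties can
always be satisfied at once. Each of the properties $H\ne0$ and $L_k\ne0$ is
generic as soon as it holds for one $u$.

\begin{lemma}\label{le:generic}
If, over $\K$, neither $F_c''$ nor $\Phi'$ vanishes identically, then
$F_c''[\Phi[u]]\ne0$ for generic $u$.
\end{lemma}

\begin{proof}
Choose $u$ with $L=\Phi'[u]\ne0$. By Taylor's formula, there is a least
$n\ge2$ such that $T=F_c^{(n)}[\Phi[u]]\ne0$. The symmetric map
$T(L\cdot,\ldots,L\cdot)$ is nonzero by Lemma~\ref{le:leading}. By
polarization, $T(Lw,\ldots,Lw)\ne0$ for some $w$. Coefficientwise in $t$,
\[
F_c''[\Phi[u+\epsilon w]](Lw,Lw)
=\frac{\epsilon^{n-2}}{(n-2)!}T(Lw,\ldots,Lw)+O(\epsilon^{n-1}),
\]
which is nonzero for some real $\epsilon$.
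\end{proof}

\begin{definition}
Let $d$ be an operator series and $\Omega\subseteq\Theta$ an open set. Let
$r\ge1$ be the least integer, if any, such that some $(d,x_0^{r-1}x_1\nu)$
does not vanish identically on $\Omega$. The operators
$g_\nu=(d,x_0^{r-1}x_1\nu)|_\Omega$, $\nu\in X^*$, are the \textbf{gain
coefficients} of $d$ on $\Omega$. The series $d$ has \textbf{sublinear gain}
if, for every $\Omega$ for which $r$ exists,
\begin{equation}\label{eq:sublinear}
\liminf_{n\to\infty}\frac1n\max_{|\nu|\le n}\ord g_\nu=0.
\end{equation}
\end{definition}

The condition holds if, for each fixed $r$, the orders of the
$(d,x_0^{r-1}x_1\nu)$ are bounded in $\nu$. This includes all series of
bounded order. It also includes all linear time-invariant systems, whose
words are of the form $x_0^j$ or $x_0^jx_1$, however fast their orders grow.
The main theorem on series connections can now be stated.

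\begin{theorem}\label{th:series}
Let $c$ and $d$ be SISO operator series, where $d$ has sublinear gain. Then
$c\circ d$ is an operator series if and only if
\[
\NL(c)\cap\PO(d)=\emptyset.
\]
For real analytic coefficients and connected $\Theta$, this means that $c$ is
linear or $d$ has order zero.
\end{theorem}

\begin{proof}
Sufficiency is part of Lemma~\ref{le:criterion} and needs no hypothesis on
$d$. Suppose that $c\circ d$ is an operator series and that
$\Omega=\NL(c)\cap\PO(d)$ is nonempty. Then $r$ exists for $\Omega$. Expand
at a point $\theta^0\in\Omega$ where some gain coefficient is nonzero, and
take $\Phi=F_d$. For an input $u$, define $G[u]\in\K[D][[t]]$ by
\[
G[u]f=\sum_{\nu\in X^*}g_\nu\bigl(E_\nu[u]f\bigr).
\]
The operator series $\sum g_\nu x_1\nu$ generates $I(G[u]u)$. By
Lemma~\ref{le:unique}, $G[u]\ne0$ for some $u$, and thus for generic $u$. By
Lemmas~\ref{le:test} and~\ref{le:generic}, one can therefore choose $u$ and
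$k$ so that $G=G[u]$, $L_k$ and $H$ are all nonzero. By
Lemmas~\ref{le:test}(a) and~\ref{le:criterion}, $H$ is balanced and
\eqref{eq:criterion} holds.

Each term of $L(t^pf)$ arises by inserting $t^pf$ at one input letter of a
word of $d$. If this letter is in position $i$ from the left, then exactly
$i$ integrations act on $t^p$, and the term has degree at most $-i$ in $p$.
Here $i\ge r$, with equality only for the first input letter of a word
$x_0^{r-1}x_1\nu$. Hence $\tp L=p^{-r}t^rG$.

Lemma~\ref{le:rigid} now gives $t^rG=\gamma\exp(\sum a_j\xi_j)$ with
$a_k\ne0$. Let $\kappa\ge1$ and $\tau$ be the $t$-adic orders of $a_k$ and
$t^{-r}\gamma$. For every $j$, the monomial $t^{\tau+j\kappa}\xi_k^j$ occurs
in $G$. But the coefficient of $t^n$ in $G$ involves only the $g_\nu$ with
$|\nu|\le n$. Thus $\max_{|\nu|\le\tau+j\kappa}\ord g_\nu\ge j$ for all $j$,
and the lower limit in \eqref{eq:sublinear} is at least $1/\kappa$. This is a
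contradiction.

In the analytic case, each of the open sets $\NL(c)$ and $\PO(d)$ is empty or
dense, which gives the last assertion.
\end{proof}

The next result makes no assumption on the gain. It determines the best
possible hypothesis on either subsystem alone.

\begin{corollary}
Among SISO operator series:
\begin{enumerate}
\item[(a)] $c\circ d$ is an operator series for every $d$ if and only if $c$
is linear;
\item[(b)] $c\circ d$ is an operator series for every $c$ if and only if $d$
has order zero.
\end{enumerate}
\end{corollary}

\begin{proof}
Only necessity remains. For (a), apply Theorem~\ref{th:series} with
$d=D_1x_1$. For (b), suppose $\theta^0\in\PO(d)$. Expand there, and choose $u$
and $k$ with $L_k\ne0$, where $L=F_d'[u]$. For $F_c[y]=(I^jy)^2$, equation
\eqref{eq:criterion} reads
\[
(I^jL_kv)(I^jLw)=(I^jLv)(I^jL_kw).
\]
Hence $I^jL_k=b_jI^jL$ with $b_j\in\K((t))$, $j=1,2$. Differentiating the
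relation for $j=2$ in $t$ shows that every $z=I^2Lv$ satisfies
$(b_1-b_2)\dot z=\dot b_2z$. The solutions of a nontrivial equation of this
form span at most one dimension over $\K$. However, since $L$ is rational and
nonzero, the inputs $v=t^pf$ give nonzero $z$ of arbitrarily high $t$-adic
order. So $\dot b_2=0$, and $L_k=b_2L$ with $b_2\in\K\setminus\{0\}$. This is
impossible, because no nonzero polynomial in $\xi_k$ has a derivative equal to
a nonzero multiple of itself.
\end{proof}

\begin{example}
The transport equation $y_t+Vy_\theta=u$, with constant $V\ne0$ and zero
initial data, has the series $d=\sum_{j\ge0}(-VD)^jx_0^jx_1$ \cite{GP}. It
has sublinear gain, and $\PO(d)=\Theta$. Thus $c\circ d$ is not an operator
series for any nonlinear $c$.
\end{example}

\begin{example}\label{ex:frame}
The value zero in \eqref{eq:sublinear} cannot be replaced by any positive
upper bound. Let $\dd=1$, fix an integer $\kappa\ge1$, and define $d$ by
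\[
x_0d=\sum_{j\ge0}\frac{(j\kappa)!}{j!}D^j\bigl(x_0^{j\kappa}\sh x_0x_1\bigr).
\]
This is possible since every word on the right begins with $x_0$. Here $r=1$
and $\PO(d)=\Theta$, and the lower limit in \eqref{eq:sublinear} is
$1/\kappa$. With $z=E_{x_0x_1}[u]$, one has $IF_d[u]=\exp(t^\kappa D)z$. Take
$c=2x_1^2$, so that $F_c[y]=(Iy)^2$ and $\NL(c)=\Theta$. Since
$\exp(t^\kappa D)$ is a ring automorphism of $R[[t]]$, it follows that
$F_{c\circ d}[u]=\exp(t^\kappa D)(z^2)$. Therefore
\[
c\circ d=\sum_{j\ge0}\frac{(j\kappa)!}{j!}
D^j\bigl(x_0^{j\kappa}\sh x_0x_1\sh x_0x_1\bigr)
\]
is an operator series.
\end{example}

\subsection{Feedback Connections}

In a feedback loop the external input reaches the plant directly. This rules
out the moving frames of Example~\ref{ex:frame}.

\begin{theorem}\label{th:feedback}
Let $c$ be a SISO operator series, and let $F_d$ be either the identity or
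the map of a linear SISO operator series. Let $b$ be the operator series of
$F_d\circ F_c$. The jet series $e$ of the closed loop
\[
y=F_c[u+F_d[y]]
\]
is an operator series if and only if $\NL(c)\cap\PO(b)=\emptyset$. For real
analytic coefficients and connected $\Theta$, this means that $c$ is linear
or $b$ has order zero.
\end{theorem}

\begin{proof}
Let $h$ be the jet series of $F_d\circ F_e$, and put $\Phi=\id+F_h$. Then
$F_e=F_c\circ\Phi$ and $F_h[u]=F_b[u+F_h[u]]$. So $h$ is the series of the
unity feedback loop around $b$.

Assume $\NL(c)\cap\PO(b)=\emptyset$. On $\NL(c)$ the series $b$ has order
zero. There the iteration \eqref{eq:picard} for $h$, started at zero, never
creates a letter with $\alpha\ne0$. Thus $h$ has order zero on $\NL(c)$, and
$e$ is an operator series there by Lemma~\ref{le:criterion}. Off the closure
of $\NL(c)$ all nodes are linear, and the iteration for $e$ creates only
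words with at most one input letter. For such words \eqref{eq:sum} is
trivial. Hence $e$ satisfies \eqref{eq:sum} on a dense set, and by continuity
on $\Theta$.

Conversely, suppose that $e$ is an operator series and that
$\theta^0\in\NL(c)\cap\PO(b)$. Since $F_d$ is linear, $h$ is an operator
series. Expand at $\theta^0$. The map $\id-F_b$ is bijective on $\K[[t]]$
because $F_b$ is a $t$-adic contraction, and $\Phi$ is its inverse. Thus
\[
L=\Phi'[u]=\bigl(\id-F_b'[\Phi[u]]\bigr)^{-1}.
\]
As $\Phi$ is onto, Lemma~\ref{le:test}(c) gives $u$ and $k$ with $L_k\ne0$.
By Lemmas~\ref{le:test}(b) and~\ref{le:generic}, $u$ can be chosen so that
also $H\ne0$. Equation \eqref{eq:criterion} holds by
Lemma~\ref{le:criterion}, so by Lemma~\ref{le:rigid} the symbol $\tp L$
depends on $\xi_k$. But $L=\id+F_h'[u]$, and every term of $F_h'[u]$ has
negative degree in $p$. Hence $\tp L=1$, a contradiction.
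\end{proof}

\begin{example}\label{ex:burgers}
Let $\dd=1$, and put $c=-Dx_1^2$ in a unity feedback loop. Then $w=I(u+y)$
satisfies $y=-ww_\theta$. This is the forced Burgers equation
\[
w_t+ww_\theta=u,\qquad w(\theta,0)=0.
\]
Since $\NL(c)=\PO(c)=\Theta$, the map $u\mapsto y$ has no operator series.
Neither does $u\mapsto w$, for otherwise $y=w_t-u$ would have a balanced
second derivative. Both maps have jet series.
\end{example}

\section{Convergence of Interconnected Systems}\label{sec:conv}

Inputs are now functions on $\Theta\times[0,T]$. The basic operations are
treated first, and then networks with loops.

\subsection{Nonrecursive Connections}

\begin{definition}
A jet series $c$ is \textbf{locally convergent} if there are $K,M>0$ and
$N\in\nat$ such that $\|\eta\|\le N|\eta|$ on its support and
\[
\sup_\Theta|D^\beta\langle c,\eta\rangle|\le
KM^{|\eta|+|\beta|}\beta!\,\frac{|\eta|!}{\eta!}\quad\text{for all }\eta,\beta.
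\]
An input $u$, smooth in $\theta$ and measurable in $t$, is
\textbf{admissible} if there are $\rho>0$ and $\mu\in L_1[0,T]$, $\mu\ge1$,
such that $|D^\alpha u_i(\theta,t)|\le\mu(t)\,\alpha!\,\rho^{|\alpha|}$ for
all $i,\alpha,\theta,t$.
\end{definition}

For an operator series, the conditions say that $(c,\eta)$ has order at most
$N|\eta|$ and that
\begin{equation}\label{eq:opgrowth}
|D^\beta a_{\eta,\alpha}|\le KM^{|\eta|+|\beta|}\beta!\,|\eta|!/\alpha!.
\end{equation}
Without parameters this is the classical growth condition of \cite{Fliess}.
The linear convergence theorems of \cite{GP} make a different tradeoff. They
allow larger coefficients, but require the derivatives of the input to grow
at most geometrically.

Write $\ll$ for coefficientwise inequality in $\re[[z,t]]$, where
$z=(z_1,\ldots,z_\dd)$. A power series is {\em convergent} if it converges
near the origin. Put $\omega_M=\prod_k(1-Mz_k)^{-1}$ and $\omega=\omega_1$. As
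an input, $\omega_M$ stands for the vector with all entries $\omega_M$. The
{\em majorant} $\hat c$ of $c$ is the jet series over $\re[[z]]$ obtained by
replacing each coefficient $a$ with
$\sum_\beta\sup_\Theta|D^\beta a|\,z^\beta/\beta!$, when these suprema are
finite. The operations $+$, $\sh$ and $\triangleleft$ involve only sums,
products and derivatives of coefficients, with nonnegative weights. Hence they
respect majorization. For example,
$\widehat{c\triangleleft d}\ll\hat c\triangleleft\hat d$ word by word.

\begin{lemma}\label{le:majorant}
Below, ``the constants'' are $K,M,N,\mu,\rho$ for the series and inputs
involved, with all dimensions fixed.
\begin{enumerate}
\item[(a)] If $c$ is locally convergent and $V\gg0$ is convergent, then
$F_{\hat c}[V]$ is convergent.
\item[(b)] If $\|\eta\|\le N|\eta|$ on the support of $c$, and
$F_{\hat c}[\omega]\ll Y$ with $Y$ convergent, then $c$ is locally convergent
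with $K$ and $M$ depending only on $Y$.
\item[(c)] If $c$ is locally convergent and $u$ is admissible, then $F_c[u]$
and each of its $\theta$-derivatives converge absolutely and uniformly on
$\Theta\times[0,T']$ for some $T'>0$. The sum is admissible with constant
$\mu$. The time $T'$, summable bounds for the terms, and the bounds for the
sum depend only on the constants.
\item[(d)] The operations $+$, $\sh$ and $\triangleleft$ preserve local
convergence, with the same $N$. The identities $F_{c\sh d}=F_cF_d$ and
\eqref{eq:subst} hold for admissible inputs on an interval depending only on
the constants.
\end{enumerate}
\end{lemma}

\begin{proof}
Every series with constants $K,M,N$ satisfies $\hat c\ll C$, where
\[
C=K\omega_M\sum_{\|\eta\|\le N|\eta|}M^{|\eta|}\frac{|\eta|!}{\eta!}\,\eta.
\]

(a) By Cauchy's estimates there are $B\ge1$ and $0<\delta\le1$ such that
$D^\alpha V_i\le B\alpha!\,\delta^{-|\alpha|}$ for $0\le z_k,t\le\delta$. A
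word of length $n$ in $C$ then satisfies
$E_\eta[V]\le\eta!\,(B\delta^{-N}t)^n/n!$. The number of such words is at most
$(m+1)^n\binom{Nn+\dd n}{\dd n}\le((m+1)2^{N+\dd})^n$. Thus $F_C[V]$ is finite
for small positive $z$ and $t$.

(b) Since $E_\eta[\omega]\gg\eta!\,t^{|\eta|}/|\eta|!$, one has
$\langle\hat c,\eta\rangle\,\eta!\,t^{|\eta|}/|\eta|!\ll Y$. The coefficient
of $z^\beta t^n$ in $Y$ is at most $KM^{n+|\beta|}$ for suitable $K$ and $M$.

(c) Put $\sigma(t)=\int_0^t\mu$. For every word $\nu$,
\[
|E_\nu[u](\theta,t)|\le\nu!\,\rho^{\|\nu\|}\frac{\sigma(t)^{|\nu|}}{|\nu|!}
=E_\nu[\omega_\rho](0,\sigma(t)).
\]
By the Leibniz rule, $|D^\beta(\langle c,\eta\rangle E_\eta[u])|$ is at most
the value of $D^\beta(\langle C,\eta\rangle E_\eta[\omega_\rho])$ at
$(0,\sigma(T'))$ when $t\le T'$. These bounds sum to
$D^\beta F_C[\omega_\rho](0,\sigma(T'))$. Since $\sigma(T')\to0$ as $T'\to0$,
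the claims follow from (a) and Cauchy's estimates.

(d) The quantity $\|\eta\|-N|\eta|$ is additive under shuffles. If it is
nonpositive on the supports of the $d_{ij}$, then $\psi_d(x_{i,\alpha})$
increases it by at most $|\alpha|-N$, while $\psi_d(x_0)$ decreases it by
$N$. So the support condition is preserved. Local convergence follows from
(a) and (b), by applying \eqref{eq:morphism} and \eqref{eq:subst} to the
majorants $C$. The resulting constants depend only on the given ones.

To prove \eqref{eq:subst} for admissible $u$, truncate $c$ and $d$ to words of
length at most $n$. For the truncations $c^n$ and $d^n$, its derivation is a
finite calculation valid for such inputs. It gives
$F_{c^n\triangleleft d^n}[u]=F_{c^n}[v^n]$, where
$v^n_i=\sum_ju_jF_{d^n_{ij}}[u]$. The series $c^n\triangleleft d^n$ have
common constants and agree with $c\triangleleft d$ up to length $n$. By (c)
and the Leibniz rule, the $v^n$ are admissible with common constants on a
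common interval, and $D^\alpha v^n\to D^\alpha v$ pointwise. Dominated
convergence, first in each iterated integral and then in the sums, gives
\eqref{eq:subst}. The same truncation argument applies to the shuffle product.
\end{proof}

\subsection{Networks with Loops}

\begin{definition}
A locally convergent operator series $c$ is \textbf{Kovalevskian} if
\[
\ord(c,x_0^{r-1}x_i\nu)\le r\quad\text{for all }r\ge1,\ i\ge1,\ \nu\in X^*.
\]
\end{definition}

Such a series may have unbounded order, as the transport series does. The
next lemma shows that it is nevertheless majorized by two first-order
equations. Write $\nabla=\sum_k\partial/\partial z_k$.

\begin{lemma}\label{le:node}
Let $c$ be Kovalevskian with constants $K$ and $M$, and put $\Lambda=3M$. Let
$V_i\gg0$ and $s\gg\sum_iV_i$ in $\re[[z,t]]$. Define $W,Z\in t\re[[z,t]]$ by
\begin{equation}\label{eq:CK}
W_t=1+s,\qquad Z_t=\Lambda(\nabla Z+f+\nabla f),\qquad
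\text{where }f=\frac{s}{1-\Lambda W}.
\end{equation}
Then $F_{\hat c}[V]\ll K\omega_M(1+Z)/(1-\Lambda t)$.
\end{lemma}

\begin{proof}
One has $\sum_{|\alpha|=l}D^\alpha/\alpha!=\nabla^l/l!$, and the sum of
$E_\nu[V]$ over the words $\nu\in X^*$ of length $n$ is dominated by
$W^n/n!$. Group the words $x_0^{r-1}x_i\nu$ by $r$ and $n=|\nu|$. Then
\eqref{eq:opgrowth} gives
\[
F_{\hat c}[V]\ll K\omega_M\Bigl(\frac1{1-Mt}+\Sigma\Bigr),\qquad
\Sigma=\sum_{r\ge1}\sum_{n\ge0}\sum_{l=0}^r
M^{r+n}\frac{(r+n)!}{l!\,n!}\nabla^lI^r(sW^n).
\]
By the multinomial theorem, $(r+n)!/(l!\,n!)\le3^{r+n}(r-l)!$. With $j=r-l$,
it follows that
\[
\Sigma\ll\sum_{j+l\ge1}\Lambda^jj!\,I^j(\Lambda I\nabla)^lf.
\]
For $g\gg0$, a check on monomials shows that $j!\,I^jg\ll t^jg$, and that
$j!\,I^jg\ll t^{j-1}Ig$ when $j\ge1$. Use the first bound for $l\ge1$ and the
second for $l=0$ to get
\[
\Sigma\ll\frac1{1-\Lambda t}\Bigl(\Lambda If+\sum_{l\ge1}(\Lambda I\nabla)^lf\Bigr).
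\]
The expression in parentheses is dominated by
$Z=\sum_{l\ge0}(\Lambda I\nabla)^l\Lambda I(f+\nabla f)$.
\end{proof}

The Cauchy--Kovalevskaya theorem will be used in the following form
\cite[Chapter~3]{John}. If $\Gamma$ is analytic at the origin, then the
system $w_t=\Gamma(z,t,w,\partial w/\partial z)$, $w(z,0)=0$, has a unique
formal solution, and this solution is convergent. If $\Gamma$ has nonnegative
Taylor coefficients, then the recursion for the coefficients shows that
$w\gg0$.

\begin{theorem}\label{th:convergence}
Suppose that all nodes of the network \eqref{eq:network} are locally
convergent and that every node lying on a loop is Kovalevskian. Then
$e_1,\ldots,e_\ell$ are locally convergent. For every admissible $u$, the
functions $y_l=F_{e_l}[u]$ solve \eqref{eq:network} on $\Theta\times[0,T']$
for some $T'>0$. Any solution with admissible node inputs $v_{li}$ coincides
with this one for small $t$.
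\end{theorem}

\begin{proof}
Choose common constants $K,M,N$ for the nodes. Let $|P|$ denote the
polynomial $P$ with its coefficients replaced by their absolute values, and
put
\[
V_{li}(Y)=\omega\Bigl(1+\sum_{j=0}^m|P_{lij}|(Y)\Bigr).
\]
The first step is to construct convergent series $Y_l\gg0$ satisfying
\begin{equation}\label{eq:super}
F_{\hat c_l}[V_l(Y)]\ll Y_l,\qquad l=1,\ldots,\ell.
\end{equation}
Treat the strongly connected components of the network in topological order.
For a node on no loop, $V_l(Y)$ is already known, and
$Y_l=F_{\hat c_l}[V_l(Y)]$ is convergent by Lemma~\ref{le:majorant}(a). For a
component $\mathcal C$ containing a loop, set
\[
Y_l=\frac{K\omega_M(1+Z)}{1-\Lambda t}\quad(l\in\mathcal C),\qquad
s=\sum_{l\in\mathcal C}\sum_iV_{li}(Y),
\]
with $Z$ unknown. Then $s$ is a polynomial in $Z$ whose coefficients are
nonnegative convergent series in $(z,t)$. After $\nabla f$ is expanded by the
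chain rule, \eqref{eq:CK} is a first-order system for $(W,Z)$. Its right side
is analytic at the origin and has nonnegative coefficients. Its solution is
therefore convergent and nonnegative, and Lemma~\ref{le:node} gives
\eqref{eq:super} for $l\in\mathcal C$.

Now run the iteration \eqref{eq:picard} from $e^0=0$. By
Lemma~\ref{le:majorant}(d), every iterate satisfies the support condition
with the same $N$. If $F_{\widehat{e^n_l}}[\omega]\ll Y_l$ for all $l$, then
\eqref{eq:subst} and \eqref{eq:super} give
\begin{equation}\label{eq:induct}
F_{\widehat{e^{n+1}_l}}[\omega]\ll F_{\hat c_l}[V_l(Y)]\ll Y_l.
\end{equation}
By Lemma~\ref{le:majorant}(b), the iterates are locally convergent with
common constants. Each coefficient is eventually stationary, so $e$ is
locally convergent. Applying Lemma~\ref{le:majorant}(d) to
$e_l=c_l\triangleleft P_l(e)$ shows that $F_e[u]$ solves \eqref{eq:network}.

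Finally, let $y$ be a solution with admissible node inputs $v$. Regard
$(u,v)$ as the input, and start \eqref{eq:picard} instead from the series
$c_l$ written in the letters of $v_l$. Since $V_l(Y)\gg\omega$, this starting
value satisfies $F_{\widehat{e^0_l}}[\omega]\ll Y_l$. So \eqref{eq:induct}
again gives common constants. By Lemma~\ref{le:majorant}(d) and induction,
$F_{e^n}[u,v]=y$ for all $n$ on one fixed interval. As $e^n$ agrees with $e$
on words of length less than $n$, Lemma~\ref{le:majorant}(c) yields
$y=F_e[u]$ in the limit.
\end{proof}

\begin{example}
The plant $-Dx_1^2$ of Example~\ref{ex:burgers} is Kovalevskian. Thus the
forced Burgers equation has a locally convergent jet series, although it does
not have even a formal operator series.
\end{example}

\begin{example}
The order bound cannot be relaxed for any $r\ge1$. Let $\Theta=(-1/2,1/2)$
and $c=D^{r+1}x_0^{r-1}x_1$, which is locally convergent. Unity feedback gives
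$e=\sum_{j\ge1}D^{j(r+1)}x_0^{jr-1}x_1$. For the admissible input
$u=1/(1-\theta)$,
\[
F_e[u](0,t)=\sum_{j\ge1}\frac{(jr+j)!}{(jr)!}\,t^{jr},
\]
which diverges for every $t>0$. The case $r=1$ is essentially Kovalevskaya's
example for the heat equation.
\end{example}

\section{Conclusions}

For SISO operator series, exact conditions were found for closure under
series connection, when the upstream system has sublinear gain, and under
feedback through a linear element. Jet series were shown to describe all
networks of the form \eqref{eq:network}, and local convergence is preserved
when the nodes on loops are Kovalevskian. Examples show that both the gain
condition and the order bound are sharp. For series connections without
sublinear gain, Lemma~\ref{le:criterion} is still an exact test and
Lemma~\ref{le:rigid} constrains the exceptions, but these have not been
classified. Explicit conditions for remaining an operator series are also
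still open for multivariable connections and for nonlinear feedback elements.

\end{document}
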